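# Lower bounds for the discrete approximation of hyper Dirichlet processes: a characterization of decomposable graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asci, Nappo and Piccioni coupled the discretizations of a hyper Dirichlet process, for a single conditional independence model, with hyper Dirichlet arrays, so that the mean variation distance vanishes in the limit. They assumed that a conditional kernel of the parameter measure is continuous in total variation. We study how far this result extends, for parameter measures with diffuse marginals. For a single model we compute the limiting distance along the worst sequence of partitions, which gives a necessary and sufficient replacement for their assumption.

Our main result concerns the best sequence of partitions. On a connected decomposable graph, every Markov parameter measure admits one sequence which serves all the conditional independence models of the graph. On any other connected graph there are a Markov parameter measure and two such models whose distances have a sum asymptotically at least 2, for all partitions and all couplings. On the four-cycle an obstruction already appears for singular Gaussian measures. For four pairwise non-proportional linear forms of a planar Gaussian vector, the least limiting sum of the two conditional informations is the logarithm of a cross-ratio, or zero when the directions follow the order of the cycle.

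MSC: 60G57; 62H22; 62G99; 94A17.
Keywords: hyper Dirichlet processes; decomposable graphs; discretization; coupling; conditional information.

## 1 Introduction

Hyper Dirichlet laws were introduced by Dawid and Lauritzen [5] as priors for Markov contingency tables. Asci, Nappo and Piccioni [1] constructed their nonparametric counterpart for three components, the first and the third being independent given the second. When the second marginal of the parameter measure is diffuse, this hyper Dirichlet process is a Dirichlet process. The array of masses that it gives to a grid of cells is then Dirichlet rather than hyper Dirichlet. Nevertheless, by Theorem 4 of [1], the two kinds of array can be coupled so that their mean variation distance tends to zero as the grid is refined. That theorem requires a conditional kernel of the parameter measure to be continuous in total variation.

Two questions arise when this requirement is dropped. The first is for which parameter measures every sequence of grids still works. We prove that the largest limiting distance is twice the probability that both conditional kernels are sampled in their singular parts.

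The second is whether a good sequence of grids always exists. For a single model it does. However, a process which is Markov on a graph is a hyper Dirichlet process for each separation of the graph, and a discrete version should respect all of them on the same grid. We prove that this can be arranged for every Markov parameter measure with diffuse marginals if and only if the graph, assumed connected, is decomposable. In our counterexample on the four-cycle all the two-dimensional marginals are uniform. Yet along every sequence of grids the discretized parameter measure becomes singular to all Markov tables. We also find exactly which Gaussian measures on the four-cycle, with scalar components, admit good grids.

Heinz [6] constructed hyper Dirichlet processes on general decomposable graphs. It is well known that a given discretization can destroy a conditional independence, and Zhou and Zhang [10] bound the error for dyadic partitions under Hölder-type assumptions. In the opposite direction, Lauritzen [8] shows that conditional independence passes to limits in total variation. We know of no earlier lower bound which holds for all sequences of partitions.

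Three of our tools are borrowed. Identity (8) is a pointwise form of an entropy identity, of the kind used by Studený [9] to derive implications between conditional independences. The random partitions of Section 3 come from the binning proof of the Slepian–Wolf theorem (see [4]). Replacing external noise by a function of a continuous observation, as we do in Section 5, is known in game theory as purification [2].

In Section 2 the coupling problem is reduced to a property of the parameter measure. Section 3 treats the worst partitions and Section 4 the best ones. Section 5 is devoted to the Gaussian case.

## 2 The cost of coupling and the discretized parameter measure

Let $V$ be a finite set and let $Q$ be a probability measure on a product $\prod_{v\in V}\mathcal X_v$ of Euclidean spaces. Throughout the paper each marginal $Q_v$ is diffuse. We fix $\alpha>0$, a Dirichlet process $\Gamma$ with parameter measure $\alpha Q$, and a random vector $\xi\sim Q$.

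A *discretization* assigns to each $\mathcal X_v$ a sequence of finite Borel partitions such that, for every compact set $K$,

$$\lim_{n\to\infty}\max\{\operatorname{diam}C:\ C\text{ is a cell of the $n$-th partition},\ C\cap K\ne\emptyset\}=0. \tag{1}$$

This is the condition used in [1], and it is inherited by product partitions. The partitions need not be nested, nor the cells connected. The *dyadic partition of level $m$* of $\mathbb R^d$ consists of the half-open dyadic cubes of side $2^{-m}$ in $[-m,m)^d$, together with the complement of their union.

Let $p=p^{(n)}$ and $\Gamma^{(n)}$ be the tables of masses given to the cells by $Q$ and $\Gamma$, so that $\Gamma^{(n)}\sim Di(\alpha p)$. We usually omit $n$. Subscripts denote marginals and conditionals, and $AS$ stands for $A\cup S$. Conditionals given a null cell are arbitrary probability vectors. We write $[\xi_A]$ for the cell containing $\xi_A$, and $q[\xi]$ for the value of a table $q$ at the cell selected by $\xi$. The random variables

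$$\pi_A=p_A[\xi]$$

are positive with probability 1. The norm $\|\cdot\|$ is the sum of the absolute values, so two probability tables are at distance at most 2. For any probability table $q$ on the components in $A$,

$$E\frac{q[\xi]}{\pi_A}\le1,\qquad \|p_A-q\|=2E\Big(1-\frac{q[\xi]}{\pi_A}\Big)^+. \tag{2}$$

A *model* is a triple $s=(A,S,B)$ of disjoint nonempty subsets of $V$. A distribution *satisfies* $s$ if the components in $A$ and in $B$ are independent given those in $S$. If $Q$ satisfies $s$, then $\Gamma_{ASB}$ is a hyper Dirichlet process ([1], Proposition 3). The corresponding hyper Dirichlet array is

$$G(i,j,k)=G_S(j)\,G_{A|S}(i|j)\,G_{B|S}(k|j),$$

where the vectors $G_S\sim Di(\alpha p_S)$, $G_{A|S}(\cdot|j)\sim Di(\alpha p_{AS}(\cdot,j))$ and $G_{B|S}(\cdot|j)\sim Di(\alpha p_{SB}(j,\cdot))$ are mutually independent. We define the *cost*

$$c_n(s)=\inf E\,\|\Gamma^{(n)}_{ASB}-G\|,$$

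the infimum being over all couplings. Theorem 4 of [1] gives $c_n(s)\to0$ when the kernel $Q_{B|S}$ has a version which is continuous in total variation.

The mean of $G$ is the Markov combination $p_{AS}\,p_{B|S}$. We compare it with $p_{ASB}$ through

$$R_s=\frac{\pi_{AS}\,\pi_{SB}}{\pi_S\,\pi_{ASB}},\qquad d_n(s)=\|p_{ASB}-p_{AS}\,p_{B|S}\|,\qquad I_n(s)=-E\log R_s.$$

Thus $I_n(s)$ is the conditional mutual information of $[\xi_A]$ and $[\xi_B]$ given $[\xi_S]$. By (2),

$$ER_s\le1,\qquad d_n(s)=2E(1-R_s)^+. \tag{3}$$

We shall need some standard facts.

**Lemma 1** *Let $\mu,\nu$ be probability measures on a Euclidean space. Consider partitions satisfying (1), and let $C_n(x)$ be the cell containing $x$.*

**i)** *For $f\in L^1(\mu)$, the $\mu$-averages of $f$ over the cells converge to $f$ in $L^1(\mu)$.*

**ii)** *The ratio $\nu(C_n(x))/\mu(C_n(x))$ converges in $\mu$-probability to the density of the absolutely continuous part of $\nu$ w.r.t. $\mu$. If $\Lambda$ is a $\nu$-null set outside which $\mu\ll\nu$, this limit vanishes exactly on $\Lambda$, up to $\mu$-null sets.*

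**iii)** *If $\mu\ll\nu$, the relative entropy of the table of $\mu$ w.r.t. the table of $\nu$ converges to that of $\mu$ w.r.t. $\nu$.*

**Proof.** For continuous $f$ with compact support, i) follows from uniform continuity. Such functions are dense and averaging is a contraction, so i) holds in general.

For ii), apply i) to the measure $(\mu+\nu)/2$ and to the densities $f$ and $2-f$ of $\mu$ and $\nu$. Since $f>0$ $\mu$-a.s., the limit is $(2-f)/f$, and $\{f=2\}$ is a version of $\Lambda$.

For iii), let $f_n$ be the $\nu$-averages of $f=d\mu/d\nu$. Jensen's inequality gives $\int f_n\log f_n\,d\nu\le\int f\log f\,d\nu$. The opposite inequality in the limit follows from i) and Fatou's lemma. ■

The next proposition is a finite form of the coupling of [1].

**Proposition 2** *If $Q$ satisfies $s$, then along every discretization*

$$d_n(s)\le c_n(s)\le d_n(s)+6\alpha\max_jp_S(j),$$

*and the last term tends to zero.*

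**Proof.** The lower bound is Jensen's inequality.

Let $H$ be a Dirichlet vector whose parameters sum to $t$, and let $I$ be a draw from $H$. Then $EH(I)=\sum_iEH(i)^2\ge1/(1+t)$, whence

$$E\|H-\delta_I\|\le2t. \tag{4}$$

The marginal $\Gamma_S^{(n)}$ and the conditionals $\Gamma^{(n)}_{AB|S}(\cdot|j)$ are independent Dirichlet vectors. We take $G_S=\Gamma^{(n)}_S$. Independently for each $j$ with $p_S(j)>0$, we take a maximal coupling of

$$(I,K)\sim p_{AB|S}(\cdot|j)\quad\text{and}\quad(I',K')\sim p_{A|S}(\cdot|j)\otimes p_{B|S}(\cdot|j).$$

We generate $\Gamma^{(n)}_{AB|S}(\cdot|j)$, $G_{A|S}(\cdot|j)$ and $G_{B|S}(\cdot|j)$ independently from their posterior laws given the draws $(I,K)$, $I'$ and $K'$, respectively. Both arrays have the required laws. Three applications of (4) give

$$E\big\|\Gamma^{(n)}_{AB|S}(\cdot|j)-G_{A|S}(\cdot|j)\otimes G_{B|S}(\cdot|j)\big\|\le\big\|p_{AB|S}(\cdot|j)-p_{A|S}(\cdot|j)\otimes p_{B|S}(\cdot|j)\big\|+6\alpha p_S(j).$$

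Multiplying by $EG_S(j)=p_S(j)$ and summing, we get the upper bound. Finally, a diffuse probability measure gives uniformly small mass to sets of small diameter. Hence $\max_jp_S(j)\to0$ by (1) and tightness. ■

## 3 The worst partitions for a single conditional independence model

In this section $V=\{1,2,3\}$ and $Q$ satisfies $s=(\{1\},\{2\},\{3\})$. For $v=1,3$, let $\sigma_v(y)$ be the mass of the singular part of $Q_{v|2}(\cdot|y)$ w.r.t. $Q_v$, and set

$$\kappa=\int\sigma_1(y)\,\sigma_3(y)\,Q_2(dy).$$

Let $\Lambda_{12}$ be a $Q_1\otimes Q_2$-null set outside which $Q_{12}\ll Q_1\otimes Q_2$, and define $\Lambda_{23}$ likewise. By Fubini's theorem and conditional independence, $\kappa$ is the probability of the event

$$F=\{(\xi_1,\xi_2)\in\Lambda_{12},\ (\xi_2,\xi_3)\in\Lambda_{23}\}.$$

**Theorem 3** *Along every discretization $\limsup_n c_n(s)\le2\kappa$, and there is a discretization along which $c_n(s)\to2\kappa$. In particular, $c_n(s)\to0$ along all discretizations if and only if, for $Q_2$-almost every $y$, either $Q_{1|2}(\cdot|y)\ll Q_1$ or $Q_{3|2}(\cdot|y)\ll Q_3$.*

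**Proof.** By Proposition 2 we may work with $d_n(s)$. Write

$$R_s=\frac{\pi_{12}\pi_3/\pi_{123}}{\pi_2\pi_3/\pi_{23}}.$$

The measures $Q$ and $Q_{12}\otimes Q_3$ are obtained from $Q_{23}$ and $Q_2\otimes Q_3$ by adjoining the first component through the same kernel $Q_{1|2}$. This operation does not change densities. By Lemma 1 ii), the numerator and the denominator therefore have the same finite limit in probability, which is positive when $(\xi_2,\xi_3)\notin\Lambda_{23}$. So $R_s\to1$ in probability on this event. By symmetry the same holds on the whole of $F^c$, and (3) gives the upper bound.

For the lower bound fix an integer $n$. We call *blocks* the cells of the dyadic partition of level $n$ of $\mathcal X_2$. For $l\ge n$ take the dyadic partitions of level $l$ of the three spaces. Since $Q_2$ is diffuse, each cell of $\mathcal X_2$ can be cut into *full* pieces of mass $t_l$ and one remaining piece of smaller mass. We choose $t_l\to0$ so that the remaining pieces have total mass at most $1/l$. The symbols $\pi$ and $R_s$ will refer to these fine partitions, which satisfy (1) as $l\to\infty$.

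In each block $D$ of positive mass, give the pieces independent uniform labels in $\{1,\dots,L_D\}$, independently of $\xi$, where

$$L_D=\Big\lceil\frac{Q_2(D)}{n\,t_l}\Big\rceil.$$

Merge the pieces having the same block and the same label, and leave the null blocks undivided. Bars will denote quantities computed after merging. If $N_D$ is the number of full pieces in $D$, then $L_D/N_D\to1/n$ as $l\to\infty$.

Suppose that $\xi_2$ lies in a full piece of the block $D$. The number of other full pieces merged with it is binomial with parameters $N_D-1$ and $1/L_D$. Consequently

$$E\Big(\frac{\pi_2}{\bar\pi_2}\,\Big|\,\xi\Big)\le\frac{L_D}{N_D}. \tag{5}$$

Moreover, since $\pi_2=t_l$,

$$E\Big(\frac{\bar\pi_{12}}{\pi_{12}}-1\,\Big|\,\xi\Big)\le\frac{\pi_1}{L_D\,\pi_{12}}\le\frac n{Q_2(D)}\,\frac{\pi_1\pi_2}{\pi_{12}}.$$

On $F$ the last expression tends to zero in probability, by Lemma 1 ii). The same applies to $\bar\pi_{23}/\pi_{23}-1$, and both differences are nonnegative. Also $\bar\pi_{123}\ge\pi_{123}$. Hence on $F$, outside an event whose probability tends to zero, $\xi_2$ lies in a full piece and

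$$\bar R_s\le2R_s\,\pi_2/\bar\pi_2.$$

From (5) and $ER_s\le1$ we obtain

$$\liminf_{l\to\infty}E(1-\bar R_s)^+\ge\kappa-2/n.$$

So for some $l\ge n$ and some choice of the labels, the distance in (3) is at least $2\kappa-5/n$. We take the resulting partitions as the $n$-th ones. They satisfy (1), because they refine the dyadic partitions of level $n$. ■

**Remark 4** *A kernel $Q_{3|2}$ which is continuous in total variation is dominated by a mixture of its values on a countable dense set. Then $Q_{23}$ is absolutely continuous w.r.t. a product measure, hence w.r.t. $Q_2\otimes Q_3$. Thus the assumption of [1] implies $\sigma_3=0$ almost everywhere.*

## 4 The best partitions for a general graph

Let $\mathcal G$ be a connected graph on $V$. A *separation* is a model $(A,S,B)$ such that every path from $A$ to $B$ meets $S$. A distribution is *Markov* if it satisfies all the separations. For a Markov $Q$, we call a discretization *compatible* if $c_n(s)\to0$ for every separation $s$. Since $\mathcal G$ is arbitrary, the datum here is $Q$ itself and not only its clique marginals.

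We use the following facts from [7]. A graph is decomposable if and only if it has no chordless cycle of length at least four. In that case the vertices can be numbered so that the earlier neighbours $\mathrm{pa}(v)$ of each vertex $v$ form a complete set. On any graph, a table which factorizes over complete sets is Markov.

**Proposition 5** *Let $\mathcal G$ be decomposable and let $Q$ be Markov. There are a discretization by dyadic partitions and Markov probability tables $q^{(n)}$ such that $\|p^{(n)}-q^{(n)}\|\to0$. This discretization is compatible.*

**Proof.** Number the vertices $1,\dots,k$ as above. The set $\mathrm{pa}(v)$ separates $v$ from the other earlier vertices. Otherwise a shortest path from $v$ to one of them, avoiding $\mathrm{pa}(v)$, would have its latest vertex in the interior. The two neighbours of that vertex on the path would be adjacent, giving a shorter path.

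Fix $n$. We choose the levels of the partitions in the order $k,k-1,\dots,1$, all at least $n$. Once the partition of $\mathcal X_v$ is chosen, put $h_C=P(\xi_v\in C\mid\xi_{\mathrm{pa}(v)})$ for each of its cells $C$. By Lemma 1 i),

$$\sum_CE\big|h_C-E(h_C\mid[\xi_{\mathrm{pa}(v)}])\big|\le1/n \tag{6}$$

whenever all the levels in $\mathrm{pa}(v)$ exceed some threshold. These levels are chosen afterwards, so (6) can be enforced for every $v$.

By the Markov property, $h_C$ is also the conditional probability given $\xi_1,\dots,\xi_{v-1}$. Conditioning inside the absolute values in (6) on the cells of these variables gives

$$\|p_{\{1,\dots,v\}}-p_{\{1,\dots,v-1\}}\,p_{v|\mathrm{pa}(v)}\|\le1/n.$$

By induction on $v$, the Markov table $q=\prod_vp_{v|\mathrm{pa}(v)}$ satisfies $\|p-q\|\le k/n$.

For a separation $s=(A,S,B)$ we have $q_{ASB}=q_{AS}\,q_{B|S}$, and

$$\|p_{AS}\,p_{B|S}-q_{AS}\,q_{B|S}\|\le\|p_{AS}-q_{AS}\|+\|p_{SB}-p_S\,q_{B|S}\|\le3\|p-q\|.$$

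Hence $d_n(s)\le4k/n$, and Proposition 2 applies. ■

This construction makes each variable much coarser than its earlier neighbours. We now show that on a cycle no other construction can replace it in general.

Consider four components. For $\{i,j,k,l\}=\{1,2,3,4\}$, let $s_{ij}=(\{i\},\{k,l\},\{j\})$, and put

$$R_{ij}=R_{s_{ij}},\qquad f_{ij}=\frac{\pi_{ij}}{\pi_i\pi_j}.$$

The separations of the four-cycle $1,2,3,4$ are $s_{13}$ and $s_{24}$. We have

$$R_{ij}R_{kl}\,f_{ij}f_{kl}=\frac{\pi_{123}\,\pi_{124}\,\pi_{134}\,\pi_{234}}{\pi_{1234}^2\,\pi_1\pi_2\pi_3\pi_4}. \tag{7}$$

The right-hand side does not depend on the pairing, so that

$$R_{13}R_{24}=R_{ij}R_{kl}\,\frac{f_{ij}f_{kl}}{f_{13}f_{24}}. \tag{8}$$

Let $x_h,y_h$, $h=1,2,\dots$, be independent fair bits. Define four numbers in $[0,1]$ through their binary digits, with sums taken modulo 2:

$$\xi_1=(x_h)_h,\qquad\xi_2=(y_h)_h,\qquad\xi_3=(x_h+y_h)_h,\qquad\xi_4=(x_h+y_{2h})_h. \tag{9}$$

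**Lemma 6** *The variables (9) are uniform and pairwise independent. Each of the pairs $(\xi_1,\xi_3)$ and $(\xi_2,\xi_4)$ determines all four variables, so their law is Markov on the four-cycle. Along every discretization, $R_{13}R_{24}\to0$ in probability.*

**Proof.** Each of $\xi_1,\xi_3,\xi_4$ is uniform and independent of $\xi_2$. The digitwise sum of two of these three is one of the sequences $(y_h)$, $(y_{2h})$, $(y_h+y_{2h})$. Each of these is a function of $\xi_2$ and consists of independent fair bits. For the last one this is because the $h$-th term involves the new bit $y_{2h}$. Pairwise independence follows. The second assertion is clear from (9).

Now $f_{ij}=1$ for all pairs, and (8) becomes

$$R_{13}R_{24}=R_{14}R_{23}.$$

Since $ER_{14}\le1$, it is enough to prove that $R_{23}\to0$ in probability.

Fix $m$, and let $w_v\in\{0,1\}^m$ consist of the digits of $\xi_v$ in the positions $1,3,\dots,2m-1$. Then $w_2=w_1+w_3$, and $w_2$ is uniform and independent of $(\xi_1,\xi_4)$. By Lemma 1 i) there are functions $g_v$ of the cells, depending on $n$, such that $P(g_v([\xi_v])\ne w_v)\to0$. Hence the set of cells

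$$T=\{(i_1,i_2,i_3,i_4):\ g_2(i_2)=g_1(i_1)+g_3(i_3)\}$$

satisfies $p(T)\to1$.

The table $q=p_{124}\,p_{3|14}$ is the law of $([\xi_1],[\xi_2],J,[\xi_4])$, where $J$ is generated from $[\xi_1]$, $[\xi_4]$ and independent randomness. The pair $([\xi_1],J)$ is independent of $w_2$, so

$$q(T)\le2^{-m}+P(g_2([\xi_2])\ne w_2).$$

Therefore

$$E\min(1,R_{23})=\sum\min(p,q)\le p(T^c)+q(T)\le2^{-m}+o(1).$$

Since $m$ is arbitrary, the lemma follows. ■

**Theorem 7** *Suppose that $\mathcal G$ is not decomposable. There are a Markov measure $Q$ on $[0,1]^V$ with uniform one-dimensional marginals, and two separations $s,t$ involving the same set $U$ of vertices, such that the following hold along every discretization.*

**i)** *If the probability tables $q^{(n)}$ and $\tilde q^{(n)}$ on $U$ satisfy $s$ and $t$, respectively, then*

$$\liminf_n\big(\|p_U^{(n)}-q^{(n)}\|+\|p_U^{(n)}-\tilde q^{(n)}\|\big)\ge2.$$

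*In particular, $\liminf_n\,(c_n(s)+c_n(t))\ge2$.*

**ii)** *The distance from $p^{(n)}$ to the set of Markov probability tables tends to 2.*

**Proof.** Let $1,2,\dots,k$ be a chordless cycle, with $k\ge4$. Put $L=\{4,\dots,k\}$, and let $W$ be the set of vertices outside the cycle. Define $\xi_1,\dots,\xi_4$ by (9), and set $\xi_v=\xi_4$ for $v\in L$. Let the variables in $W$ be uniform, independent of each other and of the rest.

It suffices to check the Markov property for a separation $(A,S,B)$ of the cycle. There are three cases.

- If $S$ contains 1 and 3, or contains 2 and meets $L$, then $\xi_S$ determines all the variables of the cycle.
- If $S$ meets $L$ and $2\notin S$, then $\xi_S$ determines $\xi_L$. The set $\{1,2,3\}\setminus S$ is connected, so one of $A,B$ lies in $L$.
- If $S$ misses $L$ and does not contain both 1 and 3, its complement in the cycle is connected, so $S$ separates nothing.

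Thus $Q$ is Markov. Take $U=\{1,2,3,4\}\cup W$ and

$$s=(\{1\},\{2,4\}\cup W,\{3\}),\qquad t=(\{2\},\{1,3\}\cup W,\{4\}).$$

These are separations, because the cycle has no chord. By the independence of $\xi_W$ we have $R_s=R_{13}$ and $R_t=R_{24}$.

If $q$ satisfies $s=(A,S,B)$, then

$$\frac{q[\xi]}{\pi_U}=R_s\cdot\frac{q_{AS}[\xi]}{\pi_{AS}}\cdot\frac{(p_S\,q_{B|S})[\xi]}{\pi_{SB}}.$$

By (2) the last two factors have mean at most 1, so they are bounded in probability. The same holds for $\tilde q$ and $t$. Lemma 6 therefore gives

$$\frac{q[\xi]}{\pi_U}\cdot\frac{\tilde q[\xi]}{\pi_U}\to0\quad\text{in probability}. \tag{10}$$

Statement i) follows from (2), Proposition 2 and the inequality

$$(1-x)^++(1-y)^+\ge(1-xy)^+,\qquad x,y\ge0. \tag{11}$$

The marginal on $U$ of a Markov table satisfies both $s$ and $t$. For any sequence of such marginals we may take $\tilde q=q$ in (10). Then $q[\xi]/\pi_U\to0$ in probability, and (2) gives ii). ■

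Proposition 5 and Theorem 7 together give the announced characterization.

**Corollary 8** *A connected graph is decomposable if and only if every Markov measure with diffuse marginals admits a compatible discretization.*

**Remark 9** *The constant 2 in Theorem 7 i) is optimal. Indeed $c_n(t)\le2$, and Proposition 5, applied to the two-clique graph of $s$, gives a discretization with $c_n(s)\to0$.*

*Nor can the bound be avoided by changing the parameters of the arrays. By Jensen's inequality it applies to any two random arrays whose means satisfy $s$ and $t$, and so to all strong hyper Markov laws for these models. It makes no assertion about other random arrays, or about weak convergence as in Theorem 5 of [1].*

## 5 Gaussian parameter measures on the four-cycle

Let $Z$ be a standard Gaussian vector in $\mathbb R^2$. Let $u_1,\dots,u_4$ be pairwise linearly independent vectors, and let $Q$ be the law of

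$$\xi_i=\langle u_i,Z\rangle,\qquad i=1,\dots,4. \tag{12}$$

Any two components determine the others, so $Q$ is Markov on the four-cycle. Put $\Delta_{ij}=|\det(u_i,u_j)|$ and

$$r=\frac{\max\{\Delta_{12}\Delta_{34},\ \Delta_{13}\Delta_{24},\ \Delta_{14}\Delta_{23}\}}{\Delta_{13}\Delta_{24}}\ \ge1.$$

Write

$$\xi_1=a_1\xi_2+b_1\xi_4,\qquad\xi_3=a_3\xi_2+b_3\xi_4.$$

The three products in the definition of $r$ are proportional to $|b_1a_3|$, $|a_1b_3-b_1a_3|$ and $|a_1b_3|$. Hence $r=1$ if and only if $a_1b_1a_3b_3<0$. This means that a rotating line meets the four directions in the order of the cycle. The same geometric condition occurs in Buhl's study [3] of maximum likelihood estimates based on two observations. When it fails, $r$ is the absolute value of a cross-ratio of the four directions.

We begin with a construction for $r=1$, whose cells imitate the addition of Gaussian noise.

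**Lemma 10** *If $r=1$, there is a discretization along which $I_n(s_{13})+I_n(s_{24})\to0$.*

**Proof.** Fix $n$ and put $\varepsilon=1/n$. Since $a_1a_3$ and $b_1b_3$ have opposite signs, there are $\tau_2,\tau_4>0$ with

$$a_1a_3\tau_2^2+b_1b_3\tau_4^2=0.$$

Set $v_i=a_i^2\tau_2^2+b_i^2\tau_4^2$ for $i=1,3$, and $\Delta=|a_1b_3-b_1a_3|$. Lagrange's identity gives

$$\sqrt{v_1v_3}=\Delta\,\tau_2\tau_4. \tag{13}$$

We denote differential entropy by $h$, and recall that the Gaussian law maximizes it for a given covariance [4]. Let $\zeta_2,\zeta_4$ be independent of each other and of $Z$, with the law of a symmetrically truncated Gaussian rescaled to variance 1. We truncate so far out that $h(\zeta_2)\ge\frac12\log(2\pi e)-\varepsilon$. For $\sigma>0$ define

$$\eta_1=\xi_1,\qquad\eta_3=\xi_3,\qquad\eta_i=\xi_i+\sigma\tau_i\zeta_i\quad(i=2,4).$$

Choose $\sigma$ so small that $|\eta_i-\xi_i|\le\varepsilon$ and $h(\eta_2,\eta_4)\le h(\xi_2,\xi_4)+\varepsilon$. The latter is possible because $(\xi_2,\xi_4)$ is a nonsingular Gaussian vector and the covariances converge as $\sigma\to0$.

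The pair $(\eta_1,\eta_3)$ determines $Z$, so the conditional information $I(\eta_2;\eta_4\mid\eta_1,\eta_3)$ is zero. For $i=1,3$ the variable $\xi_i-a_i\eta_2-b_i\eta_4$ has variance $\sigma^2v_i$. By (13),

$$h(\eta_1\mid\eta_2,\eta_4)+h(\eta_3\mid\eta_2,\eta_4)\le\log(2\pi e\,\sigma^2\Delta\tau_2\tau_4).$$

On the other hand,

$$\begin{aligned}h(\eta_1,\eta_3\mid\eta_2,\eta_4)&=\log\Delta+h(\xi_2,\xi_4)+h(\eta_2,\eta_4\mid\xi_2,\xi_4)-h(\eta_2,\eta_4)\\&\ge\log(2\pi e\,\sigma^2\Delta\tau_2\tau_4)-3\varepsilon.\end{aligned}$$

Thus $I(\eta_1;\eta_3\mid\eta_2,\eta_4)\le3\varepsilon$.

The vector $\eta$ has a density on $\mathbb R^4$, finite entropy and finite variances. By subadditivity all its subvectors have finite entropy. So each of the two conditional informations is a difference of two finite mutual informations, to which Lemma 1 iii) applies. Hence there is $m\ge n$ such that, for the table of $\eta$ on the dyadic partitions of level $m$, the two conditional informations sum to at most $4\varepsilon$.

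It remains to remove the external noise. Let $\Phi$ be the quantile function of $\zeta_2$, and let $\{\cdot\}$ denote the fractional part. For a large integer $M$ put

$$\psi_i(x)=x+\sigma\tau_i\,\Phi(\{Mx\}),\qquad i=2,4.$$

The pair $(\xi_2,\xi_4)$ has a density. By the Riemann–Lebesgue lemma, as $M\to\infty$ the vector $(\xi_2,\xi_4,\{M\xi_2\},\{M\xi_4\})$ converges in law to $(\xi_2,\xi_4,U_2,U_4)$, where $U_2,U_4$ are uniform and independent of each other and of $Z$. Consequently $(\xi_1,\psi_2(\xi_2),\xi_3,\psi_4(\xi_4))$ converges in law to $\eta$.

The boundaries of the cells are null for $\eta$, so the tables of level $m$ converge. Conditional information is continuous on tables of a fixed size. For some $M$ the two informations therefore sum to at most $5\varepsilon$.

As $n$-th partitions we take the dyadic partition of level $m$ for the components 1 and 3, and its inverse images under $\psi_2$ and $\psi_4$ for the components 2 and 4. We have $|\psi_i(x)-x|\le1/n$. So, for large $n$, the cells meeting a given compact set have diameter at most $2^{-n}+2/n$, and (1) holds. ■

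**Theorem 11** *For the Gaussian measure (12), every discretization satisfies*

$$\liminf_n\big(I_n(s_{13})+I_n(s_{24})\big)\ge\log r, \tag{14}$$

$$\liminf_n\big(c_n(s_{13})+c_n(s_{24})\big)\ge2\big(1-r^{-1/2}\big). \tag{15}$$

*There is a discretization along which the sum in (14) converges to $\log r$. A compatible discretization exists if and only if $r=1$.*

**Proof.** Rescaling the components, we may assume that the $u_i$ are unit vectors. Let $\{i,j\},\{k,l\}$ be the pairing for which $\Delta_{ij}\Delta_{kl}$ is largest.

For any two indices $a\ne b$, the mutual information of $\xi_a$ and $\xi_b$ is $-\log\Delta_{ab}$. By Lemma 1 iii), $E\log f_{ab}\to-\log\Delta_{ab}$. Taking logarithms and expectations in (8), we find that along every discretization

$$I_n(s_{13})+I_n(s_{24})=I_n(s_{ij})+I_n(s_{kl})+\log r+o(1).$$

This proves (14). After a relabelling, Lemma 10 gives a discretization along which $I_n(s_{ij})+I_n(s_{kl})\to0$, so the bound is attained.

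Let $g$ and $\gamma$ be the standard Gaussian densities in dimensions two and one. The density of $(\xi_a,\xi_b)$, evaluated at the observed point, is $g(Z)/\Delta_{ab}$. By Lemma 1 ii),

$$f_{ab}\to\frac{g(Z)}{\Delta_{ab}\,\gamma(\xi_a)\gamma(\xi_b)}\quad\text{in probability}.$$

So the last factor in (8) tends to $1/r$ in probability. By (3) and the Cauchy–Schwarz inequality, $E\sqrt{R_{ij}R_{kl}}\le1$. Since $\min(1,x)\le\min(1,\sqrt x)$, it follows that

$$\limsup_nE\min(1,R_{13}R_{24})\le r^{-1/2}.$$

Now (3), (11) and Proposition 2 give (15), which excludes compatibility when $r>1$. When $r=1$, compatibility follows from Lemma 10, Pinsker's inequality $d_n(s)^2\le2I_n(s)$ and Proposition 2. ■

For instance, take $(\xi_1,\xi_3,\xi_2,\xi_4)$ to be the arithmetic progression $(Z_1,\,Z_1+Z_2,\,Z_1+2Z_2,\,Z_1+3Z_2)$. Then $r=4$. The least limiting sum of the two informations is exactly two bits, and the sum of the two costs is asymptotically at least 1.

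We conclude by showing that there are no other Gaussian counterexamples on the four-cycle with scalar components.

**Corollary 12** *Let $Q$ be a centered Gaussian measure on $\mathbb R^4$, with positive variances, which is Markov on the four-cycle. Then $Q$ has no compatible discretization if and only if it has the form (12) with $r>1$.*

**Proof.** If $Q$ is nonsingular, every discretization is compatible by Theorem 3. If two adjacent components are proportional, we give them proportional partitions. Their cells then determine each other, and both separations hold exactly in every table.

In the remaining case there is a linear relation between the components whose support is not contained in an edge. We may assume that it involves both $\xi_1$ and $\xi_3$. Given $(\xi_2,\xi_4)$, these two variables are independent and affinely related, hence constant. So the covariance has rank two, and $\xi_2,\xi_4$ are not proportional.

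If $\xi_1$ and $\xi_3$ were proportional, then given them $\xi_2$ and $\xi_4$ would be nonconstant and affinely related, contrary to $s_{24}$. Thus $Q$ has the form (12), and Theorem 11 applies. ■
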